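\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,xspace}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\hfr}{\texttt{HFR}\xspace}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{Forecast Reconciliation on Networks:\\ A Short Proof of the Complexity Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forecasts made separately for the nodes, edges and paths of a network rarely add up. Reconciliation replaces them by the nearest forecasts that do. Sharma, Estella Aguerri and Guimarans state that this problem is NP-hard for the $\ell_0$ loss, and polynomial-time solvable for every $\ell_p$ loss with $p>0$ and for strictly convex, continuously differentiable separable losses.

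We give a short proof of this classification, with one necessary correction: for $0<p<1$ the problem is NP-hard, so that part of the statement is false unless $\mathrm{P}=\mathrm{NP}$. A single reduction from Subset Sum covers all $0\le p<1$. A single chord inequality covers the convex losses, including weights and linear side constraints, by showing that one linear program halves the optimality gap. Differentiability is not needed, and no algorithm for nonlinear optimization is invoked.
\end{abstract}

\section{Introduction}\label{sec:intro}

A logistics planner needs forecasts for routes, for the lanes they use and for the warehouses they visit. These numbers must be coherent: the volume at a warehouse is the total volume of the routes through it. The usual practice is to produce \emph{base forecasts} independently and then adjust them as little as possible. How hard this adjustment is depends on the loss that measures it.

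Sharma, Estella Aguerri and Guimarans \cite{source} formalize the task as Hierarchical Flow Reconciliation (\hfr). Their main result, Theorems 1--3 of \cite{source}, classifies its complexity by loss function. The arguments given there leave gaps. The $\ell_0$ reduction asks whether loss zero is attainable, which only requires checking whether the base forecast is feasible. The $\ell_p$ proof treats $p=1$ and $p=2$. The proof for general losses refers to interior point methods without bounding their running time.

We prove the classification directly. The main observation is that a convex function need only be sampled at distances $R,R/2,R/4,\ldots$ from the current point: these samples let a linear program move halfway to the optimum. The results are as follows.
\begin{enumerate}
\item \hfr is NP-hard for every $0\le p<1$. The case $p=0$ is Theorem 1 of \cite{source}. The other cases show that Theorem 2 of \cite{source} cannot hold for $0<p<1$ unless $\mathrm{P}=\mathrm{NP}$.
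\item \hfr is polynomial-time solvable for convex losses, with a unique solution under strict convexity. This gives Theorem 2 of \cite{source} for all $p\ge1$, and Theorem 3 of \cite{source} without its differentiability hypothesis.
\item The proof of solvability reduces the problem to linear programming by the definition of convexity. It uses no optimality conditions, barrier functions, volume estimates or proximity theorems.
\end{enumerate}
The further statements of \cite{source}, on running times for sparse networks, MinT and dynamic updates, are neither used nor claimed here.

Section \ref{sec:lit} reviews earlier work and Section \ref{sec:defs} defines the problem. Section \ref{sec:props} gives the algorithm and the theorems, which are proved in Appendix \ref{app:props}. Sections \ref{sec:future} and \ref{sec:conclude} close with further questions and a summary.

\section{Background and Related Work}\label{sec:lit}

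Least squares reconciliation was developed in \cite{hyndman} and refined by the minimum trace method, MinT \cite{mint}. Robust alternatives, including the absolute and Huber losses, are studied in \cite{robust}.

Hardness of $\ell_p$ minimization for $p<1$ over general linear systems is due to Ge, Jiang and Ye \cite{gjy}. We borrow their idea that equality in the subadditivity of $|t|^p$ forces a discrete choice. What must be added is a network that enforces this choice through its own node, edge and path values.

Convex minimization in polynomial time is classically obtained from the oracle version of the ellipsoid method \cite{gls}. That route needs volume estimates, a rounding analysis for ellipsoids, a passage from function values to separating hyperplanes, and care with feasible sets that have no interior. The recent methods of \cite{hwp}, which call a linear minimization oracle, also rest on volume arguments. For separable objectives, piecewise linear interpolation is a standard tool, and Meyer \cite{meyer} applies it iteratively with local two-segment approximations. Hochbaum and Shanthikumar \cite{hs} combine interpolation with a proximity theorem and obtain polynomial time when the constraint matrix has small subdeterminants. Chubanov \cite{chubanov} removes that restriction with a descent method that calls a linear programming oracle. Theorem \ref{thm:poly} is therefore known in substance, and our contribution to it is the proof.

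The closest precedent for that proof is in the work of Chen, Peng and Wang \cite[Section 2.2]{cpw} on flow diffusion. They round the breakpoints of certain piecewise quadratic functions to a geometric sequence, and recover high accuracy by iterative refinement in the style of \cite{akps}. We use the same combination of geometric breakpoints and refinement. Plain interpolation makes it work for every convex function and reduces its analysis to comparing two chords.

\section{Forecast Reconciliation on Networks}\label{sec:defs}

We use the model of \cite{source}. Time steps are reconciled separately, so we omit time indices.

\begin{definition}[Coherent Forecast]
Let $G=(V,E)$ be a network with a listed set of paths $\mathcal P$, and let $n=|V|+|E|+|\mathcal P|$. A forecast $\by\in\mathbb R^n$ has one entry for each node, edge and path. It is coherent if
\[
y_v=\sum_{P\ni v}y_P\quad(v\in V),\qquad y_e=\sum_{P\ni e}y_P\quad(e\in E).
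\]
\end{definition}

\begin{problem}[Hierarchical Flow Reconciliation (\hfr)]
Fix a penalty $f:[0,\infty)\to[0,\infty)$. The input consists of $G$, $\mathcal P$, a base forecast $\hat\by$, weights $w_i>0$, and optional side constraints $\mathbf A\tilde\by\le\mathbf h$, with all numbers rational. Minimize the loss
$\sum_{i=1}^n w_i f(|\tilde y_i-\hat y_i|)$
over the coherent forecasts $\tilde\by$ that satisfy the side constraints.
\end{problem}

The $\ell_p$ loss is given by $f(t)=t^p$, where $0^0=0$. After clearing denominators we take the weights to be positive integers, with sum $W$. We work with the adjustment $\bx=\tilde\by-\hat\by$. The feasible adjustments form an explicitly given rational polyhedron $K$, and \hfr becomes
\[
\min_{\bx\in K}F(\bx),\qquad F(\bx)=\sum_{i=1}^n f_i(x_i),\qquad f_i(t)=w_if(|t|).
\]

\begin{definition}[Convex Penalty]
A convex penalty is a convex function $f:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$.
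\end{definition}

This includes $t^p$ for $p\ge1$ and the Huber loss. It also includes every penalty in Theorem 3 of \cite{source}, since strict convexity and $f(0)=0$ give $f(t)>2f(t/2)\ge0$ for $t>0$.

\begin{definition}[Polynomial Time]
A penalty $f$ is polynomial-time computable if, for rational $t$, the value $f(t)$ can be found to within $2^{-k}$ in time polynomial in $k$ and the length of $t$. \hfr is polynomial-time solvable if, for $0<\varepsilon<1$, we can detect infeasibility or find a feasible forecast whose loss is within $\varepsilon$ of the minimum, in time polynomial in the input length and $\log(1/\varepsilon)$.
\end{definition}

These are the standard conventions. No model of computation is specified in \cite{source}, but approximation and access to $f$ are both unavoidable. To see this, take one edge, forming one path, with unit weights and base forecast $(1,0,0,0)$. The four reconciled entries are equal. Their optimal value is the irrational number $1/(1+\sqrt3)$ when $f(t)=t^3$. It is $(1-\alpha)/4$ when $f(t)=t^2+\alpha t$, and $\alpha\in(0,1)$ may be uncomputable.

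The only optimization result we assume is that linear programming takes polynomial time \cite{khachiyan,schrijver}. Precisely, given a rational linear program, one can in polynomial time decide feasibility and find an optimal solution if there is one, and this solution can be taken to be a vertex if the feasible region is bounded. Since the side constraints are arbitrary, any algorithm for \hfr must itself solve general systems of linear inequalities.

\section{Properties of \hfr and the Halving Algorithm}\label{sec:props}

\begin{algorithm}[h]
\caption{Reconciliation by Halving}\label{algo}
\begin{algorithmic}[1]
\Require An instance of \hfr with a convex penalty $f$, accuracy $\varepsilon=5\eta$
\Ensure A feasible forecast with loss within $\varepsilon$ of the minimum
\State Find $\bx\in K$ by linear programming, or report infeasibility
\State $R\gets W(1+\lceil\|\bx\|_\infty\rceil)$, \quad $K_R\gets K\cap[-R,R]^n$
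\State Find an integer $M$ with $f(3R)\le M\le f(3R)+2$
\State $N\gets\lceil\log_2(WM/\eta)\rceil$, \quad $\mathcal D\gets\{0,\pm R,\pm R/2,\ldots,\pm R/2^N\}$
\For{$N$ rounds}
\State Find rationals $c_{is}$ with $0\le c_{is}-f_i(x_i+s)\le\eta/n$ for all $i\le n$, $s\in\mathcal D$
\State Find an optimal vertex $\lambda$ of the linear program \eqref{eq:lp} and set $\bx\gets\bx'$
\EndFor
\State \Return $\hat\by+\bx$
\end{algorithmic}
\end{algorithm}

In each round of Algorithm \ref{algo}, every coordinate takes a weighted average of the steps in $\mathcal D$ and pays the same average of their costs:
\begin{equation}\label{eq:lp}
\min_{\lambda\ge0}\ \sum_{i,s}c_{is}\lambda_{is}
\quad\text{subject to}\quad
\sum_{s\in\mathcal D}\lambda_{is}=1\ \ \forall i,\qquad
\bx':=\Big(x_i+\sum_{s\in\mathcal D}s\lambda_{is}\Big)_{i=1}^n\in K_R .
\end{equation}
We first show that the restriction to convex penalties cannot be dropped, and then analyze the algorithm. Proofs are in Appendix \ref{app:props}.

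\subsection{Hardness of \hfr}

When $p<1$, a path with two conflicting forecasts is better off matching one of them than compromising. This choice is enough to encode Subset Sum.

\begin{theorem}[NP-Hardness for $\ell_{p<1}$]\label{thm:hard}
Fix $0\le p<1$. For the $\ell_p$ loss, it is NP-hard to find a coherent forecast whose loss is within $1-p$ of the minimum. This holds with unit weights, no side constraints, and a network of parallel two-edge paths.
\end{theorem}

\subsection{Computing Reconciled Forecasts}

For convex penalties, one round does essentially as well as averaging the current loss with the loss of any competitor.

\begin{lemma}[Halving]\label{lem:half}
A round of Algorithm \ref{algo} started at $\bx\in K_R$ produces $\bx'\in K_R$ with
\[
F(\bx')\le\tfrac12F(\bx)+\tfrac12F(\bz)+2\eta\qquad\text{for all }\bz\in K_R .
\]
\end{lemma}

\begin{theorem}[Polynomial-Time Solvability for Convex Losses]\label{thm:poly}
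Let $f$ be a convex penalty, and allow arbitrary positive weights and linear side constraints. Then:
\begin{enumerate}
\item Every feasible instance of \hfr has a minimizer. It is unique if $f$ is strictly convex, in particular for $\ell_p$ with $p>1$.
\item Algorithm \ref{algo} is correct. Apart from evaluating $f$, it takes time polynomial in the input length, $\log(1/\varepsilon)$ and $\log M$.
\item If $f$ is polynomial-time computable, then \hfr is polynomial-time solvable. This covers $\ell_p$ for each fixed rational (or polynomial-time computable) $p\ge1$.
\end{enumerate}
\end{theorem}

Both complexity conclusions persist if the $\ell_p$ loss is replaced by its $p$-th root. For $p\ge1$, an error $\varepsilon^p$ in the loss gives an error at most $\varepsilon$ in the root. For $0<p<1$, an error $\varepsilon$ in the root gives an error at most $\varepsilon^p$ in the loss.

Accuracy can also be measured on the forecast itself.

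\begin{corollary}[Recovering the Optimal Forecast]\label{cor}
Consider feasible instances of \hfr with a convex penalty $f$.
\begin{enumerate}
\item Suppose that $f(t)=t^p$ with $p>1$ as in Theorem \ref{thm:poly}, or that $f$ is strictly convex and has rational values at rational points, computable exactly in polynomial time. Then for $0<\gamma<1$ every entry of the optimal forecast can be found to within $\gamma$ in time polynomial in the input length and $\log(1/\gamma)$.
\item \hfr is a linear program for $\ell_1$ and a convex quadratic program for $\ell_2$. In both cases an exact minimizer can be found in polynomial time.
\end{enumerate}
\end{corollary}

\section{Future Research Directions}\label{sec:future}

Two questions arise from these proofs. First, the linear programs \eqref{eq:lp} share one constraint matrix, so it may be possible to reuse work between rounds or after a base forecast changes. Second, Theorem \ref{thm:hard} concerns additive error. It does not determine the best multiplicative approximation for $p<1$.

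\section{Conclusion}\label{sec:conclude}

For $\ell_p$ reconciliation on networks, the boundary between NP-hardness and polynomial time lies at $p=1$. Below it, subadditivity forces discrete choices. From $p=1$ on, and for convex penalties in general, a comparison of chords reduces the problem to a short sequence of linear programs.

\appendix
\section{Properties of \hfr and the Halving Algorithm}\label{app:props}

\subsection{Hardness of \hfr}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Step 1: Subadditivity. For all real $t,u$,
\begin{equation}\label{eq:sub}
|t|^p+|u|^p\ \ge\ |t+u|^p+(1-p)\min(|t|,|u|)^p .
\end{equation}
This is trivial if $tu=0$. Otherwise assume $0<|u|\le|t|$. Concavity gives
$|t+u|^p\le(|t|+|u|)^p\le|t|^p+p|t|^{p-1}|u|\le|t|^p+p|u|^p$, which is \eqref{eq:sub}.

Step 2: The network. Subset Sum asks whether some subset of the positive integers $a_1,\ldots,a_m$ has a given integer sum $B$. It is NP-complete \cite{gj}. Take the $m$ parallel paths $P_j=(o,v_j,o')$. Set the base forecast to $a_j$ on $P_j$ and on $v_j$, to $0$ on every edge, and to $B$ on $o$ and $o'$.

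Step 3: Rounding. Consider a coherent forecast with path values $b_j$ and loss $L$. Let $r_j$ be a nearest element of $\{0,a_j\}$ to $b_j$. Applying \eqref{eq:sub} to each path, and then its consequence $|t|^p+|u|^p\ge|t+u|^p$, we get
\begin{align*}
L/2&=\sum_j\big(|b_j|^p+|a_j-b_j|^p\big)+\Big|B-\sum_jb_j\Big|^p\\
&\ge\sum_ja_j^p+(1-p)\sum_j|b_j-r_j|^p+\Big|B-\sum_jb_j\Big|^p
\ \ge\ \sum_ja_j^p+(1-p)\Big|B-\sum_jr_j\Big|^p .
\end{align*}
Suppose some subset has sum $B$. Taking $b_j=a_j$ on it and $b_j=0$ elsewhere gives loss $2\sum_ja_j^p$. Every forecast within $1-p$ of the minimum therefore has $|B-\sum_jr_j|^p\le\frac12$, so the integer $B-\sum_jr_j$ is zero. If no subset has sum $B$, this integer is never zero. Testing whether $\sum_jr_j=B$ thus decides Subset Sum.
\end{proof}

\subsection{Computing Reconciled Forecasts}

A convex penalty satisfies $f(\alpha t)\ge\alpha f(t)$ for $\alpha\ge1$, so it is strictly increasing. Hence each $f_i$ is convex and continuous on $\mathbb R$, and is strictly convex when $f$ is.

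\begin{proof}[Proof of Lemma \ref{lem:half}]
By convexity, every feasible $\lambda$ in \eqref{eq:lp} satisfies
\[
F(\bx')\le\sum_{i,s}\lambda_{is}f_i(x_i+s)\le\sum_{i,s}c_{is}\lambda_{is}.
\]
So it suffices to exhibit one feasible $\lambda$ of cost at most $\frac12F(\bx)+\frac12F(\bz)+2\eta$.

Step 1: Reach the midpoint. Fix $i$ and let $d=z_i-x_i$, so that $|d|\le2R$. Let $s\in\mathcal D$ be a shortest nonzero step with $sd\ge0$ and $|s|\ge|d|/2$. Put weight $\theta=d/(2s)\in[0,1]$ on $s$ and weight $1-\theta$ on $0$. This moves coordinate $i$ by $d/2$. Doing so for every $i$ leads to $(\bx+\bz)/2\in K_R$, so these weights are feasible.

Step 2: Compare chords. With $\omega_i=w_iM2^{-N}$, we claim that
\begin{equation}\label{eq:chord}
\theta\big(f_i(x_i+s)-f_i(x_i)\big)\le\tfrac12\big(f_i(z_i)-f_i(x_i)\big)+\omega_i .
\end{equation}
If $|s|\le|d|$, then $x_i+s$ lies between $x_i$ and $z_i$. Convexity gives $f_i(x_i+s)-f_i(x_i)\le\frac sd\big(f_i(z_i)-f_i(x_i)\big)$, and multiplying by $\theta$ proves \eqref{eq:chord}.

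If $|s|>|d|$, then $\theta\le\frac12$, and $|s|=R2^{-N}$ because otherwise $s/2$ would be a shorter choice. On $[-2R,2R]$ the slopes of $f_i$ are at most $w_i(f(3R)-f(2R))/R\le w_iM/R$ in absolute value. Both differences in \eqref{eq:chord} are then at most $\omega_i$ in absolute value, and \eqref{eq:chord} follows.

Now add $f_i(x_i)$ to both sides of \eqref{eq:chord} and sum over $i$. The terms $\omega_i$ sum to at most $\eta$, and replacing function values on the left by the costs $c_{is}$ adds at most $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Step 1: Existence and uniqueness. Let $\bx^0$ be the starting point and $a=R/W\ge\|\bx^0\|_\infty$. If $F(\bx)\le F(\bx^0)$, then for every $i$,
\[
f(|x_i|)\le F(\bx^0)\le Wf(a)\le f(Wa)=f(R),
\]
so $|x_i|\le R$. A minimizer $\bz$ of $F$ on the compact set $K_R$ is therefore a minimizer on $K$. It is unique when $f$, and hence $F$, is strictly convex.

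Step 2: Convergence. By Lemma \ref{lem:half}, each round satisfies
\[
F(\bx')-F(\bz)-4\eta\le\tfrac12\big(F(\bx)-F(\bz)-4\eta\big).
\]
Initially $F(\bx^0)-F(\bz)\le f(R)\le M$. After $N$ rounds the gap is at most $4\eta+M2^{-N}\le\varepsilon$.

Step 3: Running time. There are $N$ rounds, each with $n(2N+3)$ variables and costs that can be taken to have $O(N)$ bits. It remains to bound the length of the iterates. Write $K_R=\{\bx:\mathbf C\bx\le\mathbf g\}$ with integer $\mathbf C$ and $\mathbf g$, and multiply these inequalities by $2^N$. Then \eqref{eq:lp} has an integer constraint matrix that is the same in every round, and $\bx$ enters the constraints only through the right-hand side $2^N(\mathbf g-\mathbf C\bx)$.

Let $q$ be a common denominator of $\bx$. By Cramer's rule, $2^Nq\Delta$ is a common denominator of $\bx'$, where $\Delta$ is a nonzero subdeterminant of that fixed matrix. Each round thus adds at most a fixed polynomial number of bits to the denominator, while the entries stay in $[-R,R]$. This proves part 2.

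If $f$ is polynomial-time computable, then $M$ is computed in polynomial time, so $\log M$ is polynomial in the input length. This proves part 3.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Step 1: From loss to distance. Let $J(t,u)=f(|t|)+f(|u|)-2f(|t+u|/2)$. Since the slopes of $f(|\cdot|)$ are nondecreasing, $J$ is nonnegative and does not decrease when the interval between $t$ and $u$ is enlarged. Let $\bx$ be the final adjustment and $\bz$ the minimizer. Their midpoint is feasible, so
\[
J(x_i,z_i)\le F(\bx)+F(\bz)-2F\big(\tfrac{\bx+\bz}2\big)\le F(\bx)-F(\bz)\le\varepsilon .
\]
Take a power of two $\tau\in(\gamma/8,\gamma/4]$. If $|x_i-z_i|\ge\gamma$, the interval between them contains three cells of the grid $\tau\mathbb Z$, and one of these avoids $0$. By symmetry, $\varepsilon\ge J(k\tau,(k+1)\tau)$ for some integer $k$ with $1\le k\le R/\tau-1$.

All these values of $J$ are at least $2^{-\Lambda}$, where $\Lambda$ is a polynomial in the input length and $\log(1/\gamma)$. Indeed, for exactly computable strictly convex $f$ they are positive rationals of polynomial length. For $f(t)=t^p$ they are at least
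\[
\frac{\tau^2}4\min_{[\tau,R]}f''=\frac{\tau^2}4\,p(p-1)\min(\tau^{p-2},R^{p-2}).
\]
Since $R$ does not depend on $\varepsilon$, choosing $\varepsilon=2^{-\Lambda-1}$ gives $\|\bx-\bz\|_\infty<\gamma$.

Step 2: Exact solutions. For $\ell_1$, minimize $\sum_iw_i\sigma_i$ subject to $\bx\in K$ and $-\sigma_i\le x_i\le\sigma_i$. This is a linear program.

For $\ell_2$, the objective is the convex quadratic $\sum_iw_ix_i^2$. Its minimizer $\bz$ on $K$ also minimizes it on the affine space defined by the constraints tight at $\bz$. The Lagrange equations for a maximal independent set of these constraints form a nonsingular linear system of polynomial size. Cramer's rule therefore bounds the denominators of $\bz$ by a computable integer $Q$ of polynomial length. Continued fractions recover, in polynomial time, a rational with denominator at most $Q$ from an approximation with error below $1/(2Q^2)$ \cite[Section 6.1]{schrijver}. Step 1 supplies this approximation.
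\end{proof}

\end{document}
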